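# The price of unbiased boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient boosting computes each residual with a model that has already been trained on the same example. Dynamic boosting removes this leakage in one of two ways: with exponentially many auxiliary models, or with polynomially many, some of which see very little data. We prove that this dilemma is unavoidable and determine the trade-off. For an arbitrary base learner, the least number of models needed for $\tau$ leak-free passes over a large dataset is $e^{(1+o(1))\tau}$. For least-squares boosting with a linear base learner, $d$ features and condition number $\kappa\le d^2/4$, the best leak-free scheme with $N$ models needs $d+d\sqrt\kappa/\log N$ examples, up to factors polylogarithmic in $\kappa$. Plain boosting needs $O(d)$. Thus removing leakage with polynomially many models can square the sample complexity, and exponentially many models are necessary and sufficient to undo the loss.

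## 1 Introduction

Boosting uses every training example at every iteration. The residuals it fits therefore come from a model that has seen their labels, and they are biased. Dorogush et al. [2017] proposed a remedy: score each example with a model that does not depend on it. That model must itself be trained on residuals obtained in the same way, so the requirement is recursive.

They gave two solutions. *Exponential dynamic boosting* trains every model on almost all $n$ examples, and uses about $n^I/I!$ models for $I$ iterations. *Ordered dynamic boosting*, which became the basis of CatBoost [Prokhorenkova et al., 2018], keeps one model for each prefix of the data. The first is infeasible, and the second relies on models trained on short prefixes. It is natural to ask whether a better arrangement can be unbiased, computationally efficient and economical with data at once.

In this paper we show that it cannot, and we compute what each additional model buys. After formalizing the question, we fix a regression problem on which plain boosting needs $O(d)$ examples (Sec. 2). We then prove that every additional leak-free pass over the data multiplies the required number of models by asymptotically $e$, whatever the base learner (Sec. 3).

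Our main result concerns accuracy. Every leak-free scheme with $N$ models needs $\Omega(d+d\sqrt\kappa/\log N)$ examples on the regression problem (Sec. 4), and a new algorithm attains this bound up to logarithmic factors (Sec. 5). The lower bounds use no complexity assumptions.

Throughout, $c$ and $C$ denote positive absolute constants. All proofs are in the supplementary materials.

### 1.1 Background on boosting schemes

Let $(X_j,Y_j)$, $j\in[n]$, be i.i.d. examples.

**Definition.** A *scheme with $N$ models* starts from $M_0=0$, builds $M_1,\dots,M_N$, and outputs $M_N$. Model $v$ is specified by

- a training set $A_v\subseteq[n]$;
- a *scorer* $s(v,j)<v$ and a real weight $w_{vj}$ for each $j\in A_v$;
- real coefficients $a_{vu}$ for $u<v$.

It is computed as

$$M_v=\sum_{u<v}a_{vu}M_u+\mathrm{Learn}\big((X_j,r_j,w_{vj})_{j\in A_v}\big),\qquad r_j=Y_j-M_{s(v,j)}(X_j).\tag{1}$$

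The last term is zero if $A_v$ is empty. The specification may be random, but is independent of the data.

In plain boosting, $A_v=[n]$ and $s(v,j)=v-1$. The definition also covers both forms of dynamic boosting, sample splitting, subsampling, iterated bagging and nested cross-fitting, with any step sizes, momentum and averaging.

### 1.2 Estimation bias and leakage

The *dependency set* $D_v$ is the union of $A_v$ with the dependency sets of all scorers of $v$ and of all $u$ with $a_{vu}\ne0$. We put $D_0=\emptyset$.

**Definition.** A scheme is *leak-free* if $j\notin D_{s(v,j)}$ for all $v$ and $j\in A_v$. It is *ordered* if the examples can be ordered so that every $D_{s(v,j)}$ contains only examples preceding $j$.

Following Dorogush et al. [2017], the residual of example $j$ under scorer $u$ is *unbiased* if $\mathbb E[M_u(x)\mid X_j=x]=\mathbb E M_u(x)$. For the usual schemes, whose coefficients are nonnegative, unbiasedness and the absence of leaks are the same requirement.

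**Proposition 1.** *Fix the specification of a scheme. If it is leak-free, all its residuals are unbiased, for every base learner and distribution.*

*Conversely, suppose it is not leak-free, all $a_{vu}\ge0$, and all $w_{vj}>0$. Let $Y=X$ be uniform on $\{\pm1\}$, and let the learner return the one-leaf tree $\alpha\sum_jw_{vj}r_j$. Then some residual is biased for all but finitely many $\alpha$.*

## 2 A baseline for plain boosting

Let $\mathcal P(d,\kappa)$ be the following class of distributions. The features are $X=R\xi$, where $\xi$ is uniform on $\{\pm1\}^d$, $R$ is a $d\times d$ matrix, and $\Sigma=RR^\top$ has eigenvalues in $[1/\kappa,1]$. The target is $Y=\langle\beta,X\rangle+\varepsilon$ with $\beta^\top\Sigma\beta\le1$. The noise $\varepsilon$ is independent of $X$, with mean zero and variance at most one. We always assume

$$4\le\kappa\le d^2/4 .$$

This is a version, with correlated features, of the synthetic problem of Dorogush et al. [2017].

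In Secs. 2, 4 and 5 the base learner is a linear smoother, as in Bühlmann and Yu [2003]:

$$\mathrm{Learn}(\cdots)(x)=\sum_{j\in A_v}w_{vj}\,r_j\,\langle X_j,x\rangle .\tag{2}$$

Every model is then a linear function $\langle\theta,\cdot\rangle$, which we identify with $\theta$. A scheme *learns* $\mathcal P(d,\kappa)$ if its output has expected excess risk

$$\mathbb E\,(\theta-\beta)^\top\Sigma(\theta-\beta)\le1/4$$

for every distribution in the class. The zero model has excess risk at most one, so this asks only for constant accuracy.

**Proposition 2.** *Plain boosting learns $\mathcal P(d,\kappa)$ from $Cd$ examples with $\lceil d\kappa\ln(16\kappa)\rceil$ models.*

## 3 Counting passes and models

In this section the base learner is arbitrary. For example, it may grow trees greedily.

We measure the amount of training behind a model by adding up training set sizes along its chain of scorers. Put $L_0=0$ and

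$$L_v=\max\Big\{|A_v|+\frac1{|A_v|}\sum_{j\in A_v}L_{s(v,j)},\ \max_{u:\,a_{vu}\ne0}L_u\Big\},\tag{3}$$

where an empty term counts as zero.

**Definition.** The scheme makes $\tau=L_N/n$ *passes* over the data.

Plain boosting with $I$ iterations makes $I$ passes, and sample splitting makes one. Exponential dynamic boosting makes $I-I(I-1)/(2n)$ for $I\le n$. Ordered boosting makes at most two, however long it runs: by induction, every model trained on the first $i$ examples has $L\le2i$.

**Theorem 1.** *A leak-free scheme that makes $\tau\ge1$ passes has*

$$N\ge e^{\tau-1}/\tau .$$

*Conversely, for every $\tau\ge2$ and all sufficiently large $n$, some leak-free scheme makes at least $\tau$ passes with $N\le e^{\tau+C\ln^2\tau}$.*

The lower bound holds for each realized specification, so choosing the specification adaptively does not help.

Suppose that every model is trained on at least $m$ examples and is scored by models of the preceding iteration. After $I$ iterations $\tau\ge mI/n$, so

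$$m\le(1+o(1))\,\frac nI\,\ln N\qquad(N\to\infty).$$

With polynomially many models, the gain over splitting the data into $I$ parts is only logarithmic.

For $m\le n/2$ this order is attained. Ignoring rounding, cut the data into pools of size $2m$, and cut each pool into $2k$ folds, where $k=2mI/n$. Spend $k$ iterations of exponential dynamic boosting on each pool, holding out folds instead of examples. This takes at most $I4^k$ models.

## 4 Theoretical limits on accuracy

Theorem 1 leaves open that a scheme with few passes is nevertheless accurate. The next theorem excludes this.

**Theorem 2.** *If a leak-free scheme with $N\ge2$ models and base learner (2) learns $\mathcal P(d,\kappa)$, then*

$$n\ge c\,d\Big(1+\frac{\sqrt\kappa}{\ln N}\Big).$$

*If the scheme is ordered, then $n\ge c\,d\sqrt\kappa$ for every $N$. Both bounds hold already for noiseless targets and one fixed covariance matrix, to which the scheme may be tuned.*

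The coefficients may have any sign and size, and the number of iterations is not restricted. The idea is as follows. The mean output is $g(\Sigma)\beta$ for a polynomial $g$, and accuracy requires degree of order $\sqrt\kappa$. A term of degree $k$ must be estimated from sequences of $k$ distinct examples. A leak-free scheme with few models can reach only a small fraction of these sequences. Terms of degree much larger than $(n/d)\ln N$ then have prohibitive variance.

Rescaling the features does not remove the difficulty. Learner (2) commutes with rotations, so the hard covariance can be rotated to have constant diagonal. The theorem also covers the learner that updates one uniformly random coordinate per call. Averaging over these independent choices gives learner (2) with rescaled weights, and by Jensen's inequality the risk does not increase.

## 5 Pooled dynamic boosting

Algorithm 1 attains the lower bound. It visits disjoint pools of examples in order, with momentum. Within a pool it keeps one model for each set of folds, and combines these models into an approximate ridge regression step. The polynomial $p(x)=\sum_kp_kx^k$ approximates $1/(x+\lambda)$, and a larger budget of models permits a smaller $\lambda$.

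---

**Algorithm 1:** Pooled dynamic boosting

**input:** $I$ pools of $b$ examples, each cut into $K$ equal folds; polynomial $p$; momentum $\gamma$

1. $\theta_{-1},\theta_0\leftarrow0$.
2. **for** $t\leftarrow0$ **to** $I-1$, using pool $t$, **do**
   - $\theta'\leftarrow\theta_t+\gamma(\theta_t-\theta_{t-1})$;
   - **foreach** fold $f$: $\;H_{\{f\}}\leftarrow\frac1b\sum_{j\in f}X_j\,(Y_j-\langle\theta',X_j\rangle)$;
   - **foreach** set $S$ of at least two folds, in order of size: $\;H_S\leftarrow\frac1b\sum_{f\in S}\sum_{j\in f}X_j\,\langle H_{S\setminus\{f\}},X_j\rangle$;
   - $\theta_{t+1}\leftarrow\theta'+U/2$, where $U=\sum_{S\ne\emptyset}p_{|S|-1}H_S$.
3. **return** $\frac1I\sum_{t=0}^{I-1}\theta_t$.

---

The value $\langle H,X_j\rangle$ is the difference between the residuals of example $j$ under the zero model and under $H$. Hence each $H_S$ costs at most two models of the form (1). It depends only on earlier pools and on the folds in $S$. Algorithm 1 is therefore a leak-free scheme with at most $I2^{K+1}+1$ models.

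**Theorem 3.** *For every $N\ge\kappa^C$, the parameters of Algorithm 1 can be chosen so that it uses at most $N$ models and learns $\mathcal P(d,\kappa)$ from*

$$n\le C\,d\Big(1+\frac{\sqrt\kappa}{\ln N}\Big)\ln^8\kappa$$

*examples.*

Table 1 shows the extreme case. A tilde hides factors polylogarithmic in $d$.

**Table 1:** Examples needed to learn $\mathcal P(d,d^2/4)$

| Scheme | Models | Examples |
|---|---|---|
| Plain boosting | polynomial | $O(d)$ |
| Any ordered scheme | unlimited | $\Omega(d^2)$ |
| Best leak-free scheme | $d^C$ | $\tilde\Theta(d^2)$ |
| Best leak-free scheme | $\exp(d^a)$, $0<a\le1$ | $\tilde\Theta(d^{2-a})$ |

## 6 Related work

Held-out predictions appear in stacking [Wolpert, 1992] and in iterated bagging [Breiman, 2001]. Dorogush et al. [2017] observed that the latter still leaks, and argued informally that one model per iteration cannot suffice. We know of no earlier quantitative lower bound for unbiased boosting. Cheap substitutes for sums over distinct examples were designed by Kong and Valiant [2017], Lee et al. [2017], and Chang and Kuchibhotla [2026]. Lee et al. also note that averaging a sample-splitting estimator over permutations can require exponentially many of them.

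The closest statistical result is that of Jain et al. [2018]. Their accelerated one-pass method needs about $d\sqrt\kappa$ examples in our setting. Theorem 2 shows that this is optimal, up to logarithms, among ordered schemes with any number of stored models. Theorem 3 goes below it without leakage. Pillaud-Vivien et al. [2018] showed that multiple passes improve on one-pass averaged SGD for hard kernel problems. Sharan et al. [2019] studied regression under a memory bound, which is a different restriction from ours.

Several tools are borrowed. The entropy argument for Theorem 1 adapts ideas from lower bounds for approximate membership [Lovett and Porat, 2010; Kuszmaul et al., 2025]. Menuhin and Naor [2025] solved, up to constants, the related problem of generating an unpredictable permutation with little memory.

Lemma 1 below combines the rank method of Nisan [1991], the diagonal argument for words with distinct letters [Ben-Basat et al., 2016], and chain counting in the spirit of Koivisto and Parviainen [2010]. Reducing lower bounds for methods with data-independent coefficients to polynomial approximation is standard [Arjevani and Shamir, 2016].

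The outer loop of Algorithm 1 is an accelerated proximal point method [Frostig et al., 2015]. Its analysis uses a fast decreasing polynomial [Ivanov and Totik, 1990]. It also uses the device of Ortega-Cerdà et al. [2009] for extracting the multilinear part of a polynomial by complex averaging.

## 7 Conclusions

The exponential cost of dynamic boosting is inherent in the requirement that no example be scored by a model that depends on it. For every base learner, the number of leak-free passes is at most about the logarithm of the number of models. For least squares, the same logarithm governs the sample complexity.

Theorems 2 and 3 concern expected squared error, a linear learner and data-independent coefficients. An accuracy bound of this kind for greedily grown trees remains open. Our bounds do not apply to methods that tolerate or compensate for some leakage. These include practical ordered boosting, where one learned tree structure is shared by all models.

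## Supplementary materials

### Preliminaries

The *graph of a scheme* has vertices $*,1,\dots,N$ and the following edges:

- an unlabelled edge $u\to v$ of weight $a_{vu}$, whenever $a_{vu}\ne0$;
- for each $j\in A_v$, edges $*\to v$ and $s(v,j)\to v$, both labelled $j$, with weights $w_{vj}$ and $-w_{vj}$ respectively.

Edges leaving the zero model are omitted. The weight of a path is the product of its edge weights.

We have $j\in D_u$ exactly when some path ending at $u$ carries the label $j$. So in a leak-free scheme the labels on every path are distinct. In an ordered scheme they increase.

We also use a standard consequence of Bernstein's inequality and a net argument [Vershynin, 2018, Secs. 2.8 and 4.4]. For independent uniform $\xi_j\in\{\pm1\}^d$, fixed reals $|x_j|\le2$ and $t>0$,

$$\Pr\Big(\Big\|\frac1b\sum_{j=1}^bx_j(\xi_j\xi_j^\top-\mathrm{Id})\Big\|>t\Big)\le2\cdot9^d\,e^{-cb\min(t^2,t)}.\tag{4}$$

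Since learner (2) commutes with rotations, we may assume $R=\Sigma^{1/2}$.

### Proof of Proposition 1

The model $M_u$ is a function of the examples in $D_u$. This gives the first claim.

For the second, let $u=s(v,j)$ with $j\in D_u$. The model $M_u$ is a constant function and is linear in the labels. Its coefficient of $Y_j$ is a sum over paths from $*$ to $u$ whose first edge is labelled $j$, and at least one such path exists. A path with $k$ labels contributes a positive multiple of $(-1)^{k-1}\alpha^k$. The coefficient is therefore a nonzero polynomial in $\alpha$. It equals $\mathbb E[M_u(1)\mid X_j=1]-\mathbb EM_u(1)$. ∎

### Proof of Proposition 2

Use weights $\alpha/n$ with $\alpha=1/d$, and $I=\lceil d\kappa\ln(16\kappa)\rceil$ iterations. The matrix $\hat\Sigma=\frac1n\sum_jX_jX_j^\top$ satisfies $\alpha\|\hat\Sigma\|\le1$. Put $f(x)=(1-(1-\alpha x)^I)/x$, so that $0\le f(x)\le\min(1/x,\alpha I)$ on $[0,1/\alpha]$.

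Given the features, the expected excess risk is at most

$$\|(\mathrm{Id}-\alpha\hat\Sigma)^I\beta\|^2+\tfrac1n\operatorname{tr}\big(\Sigma f(\hat\Sigma)\big),\qquad\text{where }\|\beta\|^2\le\kappa .$$

If $\hat\Sigma\succeq\Sigma/2$, this is at most $\kappa e^{-\alpha I/\kappa}+2d/n\le1/16+2d/n$. Otherwise it is at most $\kappa+I/n$, which is polynomial in $d$. By (4), the second case has probability at most $2e^{-cn}$ when $n\ge Cd$. For large $C$ the total is at most $1/4$. ∎

### Proof of Theorem 1

**Lower bound.** Define a random chain $v_0=N,v_1,\dots$ that ends at the zero model.

- If $A_{v_i}$ is nonempty and the first term attains the maximum in (3), draw $j_i$ uniformly from $A_{v_i}$. Put $v_{i+1}=s(v_i,j_i)$ and $m_i=|A_{v_i}|$.
- Otherwise move to a fixed maximizing $u$, or to $0$ if there is none. Put $m_i=0$, and let $j_i$ be a dummy symbol.

By (3), $\mathbb E\sum_im_i=n\tau$. The sets $D_{v_i}$ decrease. Write $d_i=|D_{v_i}|$ and $\delta_i=d_i-d_{i+1}$. Then $m_i\le d_i$ and $\sum_i\delta_i\le n$. At a drawing step $j_i\in D_{v_i}\setminus D_{v_{i+1}}$, so $\delta_i\ge1$.

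For an integer $1\le x\le d_0$, let $V_x$ be the last model on the chain whose dependency set has size at least $x$. It takes at most $N$ values. The chain rule for mutual information gives

$$\ln N\ge\sum_i\mathrm I(V_x;j_i\mid j_0,\dots,j_{i-1}).$$

Consider a drawing step. Given the past, $j_i$ has entropy $\ln m_i$. The past and $V_x$ together determine whether $V_x$ comes after $v_i$, that is, whether $x\le d_{i+1}$. If it does, $j_i$ lies in the known set $D_{v_i}\setminus D_{V_x}$, which has at most $d_i-x$ elements. Hence

$$\ln N\ge\mathbb E\sum_{i:\,m_i>0}\mathbf 1\{x\le d_{i+1}\}\,\ln^+\frac{m_i}{d_i-x},$$

where $\ln^+=\max(\ln,0)$.

Now sum over $x$. Since $m_i\le d_i$, step $i$ contributes

$$\sum_{y=\delta_i}^{d_i-1}\ln^+\frac{m_i}y\ \ge\ \int_{\delta_i}^\infty\ln^+\frac{m_i}y\,dy\ \ge\ m_i\Big(1-\frac1\tau\Big)-\delta_i\ln\tau .$$

For the last inequality, the integral is convex in $\delta_i$, and the right side is its tangent at $m_i/\tau$. We obtain $n\ln N\ge n(\tau-1)-n\ln\tau$, as claimed.

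**Upper bound.** Consider a finite acyclic program in which each nonterminal state offers a set of examples. An arbitrary example is drawn from that set and determines the next state. Suppose no run can draw an example twice.

Regard the reachable states as models, the offered sets as training sets, the successor states as scorers, and the terminal state as $M_0$. This gives a leak-free scheme whose output is the initial state. Its $L_N$ is at least the smallest total size of the sets offered in a run.

Fix $h_0=\tau+3$ and $t=\lceil h_0\rceil$. We define programs $\mathcal R_r(P,h)$ for a pool $P$ of examples and a budget $0\le h\le h_0$. The program $\mathcal R_0$ does nothing. For $r\ge1$, put $K=\lfloor h\rfloor+1$, cut $P$ into $K$ equal folds, and cut each fold into $t$ equal parts. For $i=0,\dots,K-1$:

1. Offer the union of the $K-i$ unused folds.
2. Let $f$ be the fold containing the drawn example. Let $P'$ be $f$ without the part containing that example.
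3. Run $\mathcal R_{r-1}\big(P',\,h-\ln\binom Ki\big)$, and then mark $f$ as used.

The new budget is nonnegative, because $\binom Ki\le2^{K-1}\le e^h$. No example is drawn twice.

We claim that the offered sizes in every run add up to at least $c_rh|P|$, where

$$c_0=0,\qquad c_r=\frac{1+c'}2,\qquad c'=\Big(1-\frac1t\Big)c_{r-1}.$$

The binary entropy function is concave, vanishes at $0$ and $1$, and has integral $1/2$ in nats. Therefore $\frac1K\sum_{i<K}\ln\binom Ki\le K/2$. Step 1 contributes at least $K|P|/2$ in total. By induction, step 3 contributes at least $c'(h-K/2)|P|$. Since $K\ge h$ and $c'\le1$, the sum is at least $(1+c')h|P|/2$. This proves the claim, and the recursion gives $1-c_r\le2^{-r}+1/t$.

A state records the set of used folds and, during step 3, the current fold, the part, and the state of the subroutine. If subroutines with budget $h'$ have at most $qe^{h'}$ states, where $q\ge1$, then $\mathcal R_r(P,h)$ has at most

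$$\sum_{i<K}\binom Ki\Big(1+Kt\,qe^h\Big/\binom Ki\Big)\le2K^2t\,qe^h$$

states. So $\mathcal R_r(P,h_0)$ has at most $(2(h_0+1)^2t)^re^{h_0}$ states.

Take $r=\lceil\log_2h_0\rceil$. The number of states is at most $e^{\tau+C\ln^2\tau}$, and $c_rh_0\ge h_0-2=\tau+1$. All cuts are exact if $|P|$ is a multiple of $((\lfloor h_0\rfloor+1)!\,t)^r$. For large $n$, such a pool exists with $|P|\ge n\tau/(\tau+1)$. ∎

### Proof of Theorem 2

**Lemma 1.** *Let $W:[n]^k\to\mathbb R$ vanish on every word with a repeated letter. Suppose that, for each $1\le t<k$, it has rank at most $N$ as a matrix indexed by the first $t$ and the last $k-t$ letters. Put $\ell=\lceil\log_2N\rceil\ge1$. Then*

$$|\operatorname{supp}W|\le(2e\ell n/k)^k .$$

*Proof.* Fix a $k$-set $A\subseteq[n]$ and a position $t$. Consider the orderings of $A$ that lie in the support. Let $U_1,\dots,U_r$ be the distinct sets formed by their first $t$ letters. For each $U_i$ choose one such ordering, with prefix $x_i$ and suffix $y_i$.

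If $i\ne i'$, then $U_i$ meets $A\setminus U_{i'}$, so $x_iy_{i'}$ has a repeated letter. The submatrix $(W(x_iy_{i'}))$ is thus diagonal with nonzero diagonal entries. Hence $r\le N$.

An ordering is determined by its prefix sets at positions $\ell,2\ell,\dots$ and by the order within each block. There are at most $N^{k/\ell}\ell^k\le(2\ell)^k$ choices. Multiplying by $\binom nk\le(en/k)^k$ proves the lemma. ∎

**The distribution.** Let $r=\lfloor\sqrt\kappa\rfloor$ and $h=d-r\ge d/2$. Take $\varepsilon=0$ and a diagonal $\Sigma$. Its first $h$ entries equal $1$, and the others are

$$\sin^2\frac{\pi i}{2r},\qquad i=1,\dots,r.$$

All entries lie in $[1/\kappa,1]$. Write $e_a$ for the coordinate vectors.

The first $h$ coordinates of the output $\theta$ lie in a subspace of dimension at most $n$ that depends only on the features. Averaged over $\beta=e_1,\dots,e_h$, the risk is therefore at least $1-n/h$. It follows that

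$$n\ge3h/4.\tag{5}$$

**Path expansion.** Fix the specification of the scheme for now, and put $\Gamma_j=X_jX_j^\top$. Unrolling (1) and (2) gives

$$\theta=\sum_P\mathrm{wt}(P)\,\Gamma_{i_{|P|}}\cdots\Gamma_{i_1}\beta .$$

Here $P$ ranges over paths from $*$ to $N$, and $i_1,\dots,i_{|P|}$ are its labels. The labels are distinct, so

$$\mathbb E\theta=g(\Sigma)\beta,\qquad g(x)=\sum_P\mathrm{wt}(P)\,x^{|P|}=\sum_{k=0}^ng_k(x-1)^k .$$

Every path begins with a labelled edge, so $g(0)=0$.

For $k\ge1$, let $W_k(j_1,\dots,j_k)$ be the total weight of the paths whose labels contain $j_1,\dots,j_k$ as a subsequence. Then

$$\sum_{\mathbf j}W_k(\mathbf j)=\sum_P\mathrm{wt}(P)\binom{|P|}k=g_k .\tag{6}$$

The function $W_k$ vanishes on words with repeated letters. Cut each path at the endpoint of its edge labelled $j_t$. This writes $W_k$ as a sum, over the $N$ possible endpoints, of a function of $j_1,\dots,j_t$ times a function of $j_{t+1},\dots,j_k$. So Lemma 1 applies to $W_k$.

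**Variance.** Take $\beta=e_1$. Choose a $k$-set of examples, an unordered pair $\{a_j,a_j'\}$ of distinct elements of $[h]$ for each chosen example $j$, and an index $a\in[h]$. To this choice associate the random vector

$$\chi=e_a\prod_j\xi_{j,a_j}\xi_{j,a'_j}.$$

These vectors are orthonormal and have mean zero. By Bessel's inequality, the risk is at least $\sum_\chi\hat\theta(\chi)^2$, where $\hat\theta(\chi)=\mathbb E\langle\theta,\chi\rangle$.

We compute these coefficients from the path expansion. A path that misses one of the chosen examples contributes zero. On any other path, taking the expectation replaces each chosen $\Gamma_j$ by $e_{a_j}e_{a'_j}^\top+e_{a'_j}e_{a_j}^\top$. It replaces every other $\Gamma_i$ by $\Sigma$, which acts as the identity on the first $h$ coordinates.

Call $\mathbf b=(b_0,\dots,b_k)\in[h]^{k+1}$ a *walk* if $b_0=1$ and consecutive entries differ. There are $(h-1)^k$ walks. A word $\mathbf j$ with distinct letters and a walk $\mathbf b$ determine one vector $\chi(\mathbf j,\mathbf b)$: give $j_i$ the pair $\{b_{i-1},b_i\}$, and take $a=b_k$. The preceding paragraph shows that

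$$\hat\theta(\chi)=\sum_{(\mathbf j,\mathbf b):\ \chi(\mathbf j,\mathbf b)=\chi}W_k(\mathbf j).$$

By (6), these coefficients sum to $(h-1)^kg_k$. At most $(h-1)^k|\operatorname{supp}W_k|$ of them are nonzero. The Cauchy–Schwarz inequality and Lemma 1 now give

$$g_k^2\le\Big(\frac{2e\ell n}{(h-1)k}\Big)^k\cdot\big(\text{risk at }\beta=e_1\big).\tag{7}$$

If the specification is random, average (7) over it and replace $g$ by its mean. By Jensen's inequality, (7) remains valid. The identities $\mathbb E\theta=g(\Sigma)\beta$ and $g(0)=0$ also remain valid.

**Degree.** Let $T=\lfloor32e\ell n/(h-1)\rfloor$. By (5), $T\ge1$. By (7), $|g_k|\le4^{-k}$ for $k>T$. The polynomial $\tilde g(x)=\sum_{k\le T}g_k(x-1)^k$ is therefore within $1/12$ of $g$ on $[0,1]$.

Taking $\beta=e_a/\sqrt{\Sigma_{aa}}$ shows that $|g(\Sigma_{aa})-1|\le1/2$ for every $a$. So the even trigonometric polynomial $f(\varphi)=1-\tilde g(\sin^2(\varphi/2))$, of degree at most $T$, satisfies

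$$|f(0)-1|\le\tfrac1{12},\qquad|f(\pi i/r)|\le\tfrac7{12}\quad(i=1,\dots,r).$$

Suppose that $\pi T/r\le1/4$. Every point is within $\pi/(2r)$ of a multiple of $\pi/r$. Bernstein's inequality $\|f'\|_\infty\le T\|f\|_\infty$ then gives $\|f\|_\infty\le\frac{13}{12}+\frac18\|f\|_\infty$, so $\|f\|_\infty\le\frac{26}{21}$. Applying it again,

$$\tfrac13\le f(0)-f(\pi/r)\le\tfrac14\cdot\tfrac{26}{21}<\tfrac13 ,$$

a contradiction. Hence $T>r/(4\pi)$, which gives $n\ge cd\sqrt\kappa/\ell$. Together with (5), this proves the first bound.

In an ordered scheme, $W_k$ is supported on increasing words, so $|\operatorname{supp}W_k|\le(en/k)^k$. The same proof then works with $\ell=1$. ∎

### Proof of Theorem 3

**Lemma 2.** *For every integer $J\ge2$ there is a real polynomial $Q$ of degree at most $J2^J$ such that $Q(0)=1$, $|Q|\le e^{2J2^J}$ on the unit disc, and $|Q|\le3/4$ on*

$$\Omega=\{z:\ 4^{1-J}\le|z|\le1/2,\ |\arg z|\le1/(20J)\}.$$

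*Proof.* Write $z=\sin^2\varphi$. The Fejér kernel $S_k(z)=\big(\sin k\varphi/(k\sin\varphi)\big)^2$ is a polynomial in $z$ of degree $k-1$, with $S_k(0)=1$. The ratio $\sin k\varphi/\sin\varphi$ is a sum of $k$ exponentials of frequency less than $k$, and $|\sin k\varphi|\le e^{k|\operatorname{Im}\varphi|}$. Hence

$$|S_k(z)|\le e^{2k|\operatorname{Im}\varphi|}\min\{1,\,1/(k^2|z|)\}.$$

Put $Q=\prod_{i=1}^J(S_{2^i})^{2^{J-i}}$. On the unit disc $|\operatorname{Im}\varphi|\le|\sin\varphi|\le1$, which gives the first bound.

For $z\in\Omega$, take $\varphi=\arcsin\sqrt z$. The derivative of $\arcsin$ has modulus at most $\sqrt2$ on the disc of radius $2^{-1/2}$, so $|\operatorname{Im}\varphi|\le\sqrt{|z|}\,|\arg z|$. Let $i$ be the least integer with $4^i|z|\ge4$. Then $1\le i\le J$ and $2^{-i}\ge\sqrt{|z|}/4$. Use the second term of the minimum for this factor, and the first term for the others:

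$$\ln|Q(z)|\le2^J\sqrt{|z|}\,\Big(\frac1{10}-\frac{\ln4}4\Big)\le-\frac25 .$$

Since $e^{-2/5}<3/4$, the lemma follows. ∎

**Parameters.** Fix $J\ge2$ with $2^J\le4\sqrt\kappa$, and put $\delta=10^{-3}$. Let $r$ be the least integer with $6\sqrt\kappa\,(3/4)^r\le\delta$. Then $\ln\kappa\le r\le C\ln\kappa$. Set

$$\lambda=32\cdot4^{-J},\qquad m=rJ2^J,\qquad\rho=\delta/J,\qquad p(x)=\frac{1-Q((x+\lambda)/8)^r}{x+\lambda}.$$

The function $p$ is a real polynomial of degree less than $m$. For a large absolute constant $C_1$, let $K=\lceil C_1m/\rho^2\rceil$, and let $b$ be the least multiple of $K$ that is at least $C_1d/\rho^2$. Finally, put

$$\mu=\frac1{4(1+\kappa\lambda)},\qquad\gamma=1-\sqrt\mu,\qquad I=\lceil40/\sqrt\mu\rceil .$$

**Step 1: a formula for one update.** Condition on the earlier pools, and let $z=\Sigma^{1/2}(\theta'-\beta)$.

For the analysis only, give the folds independent weights $\omega=2e^{i\varphi}$, where $\varphi$ has density $(1+\cos\varphi)/(2\pi)$ on $[0,2\pi]$. Then $\mathbb E\omega=1$ and $\mathbb E\omega^k=0$ for $k\ge2$. Write $\omega_j$ for the weight of the fold containing $j$, and define

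$$\Delta=\frac1b\sum_j\omega_j\xi_j\xi_j^\top-\mathrm{Id},\qquad\zeta=\frac1b\sum_j\omega_j\varepsilon_j\xi_j,\qquad\Sigma_\omega=\Sigma^{1/2}(\mathrm{Id}+\Delta)\Sigma^{1/2}.$$

The vector $H_S$ is a sum of products, one for each ordering of the folds in $S$. Averaging over the weights keeps each product of distinct folds and removes each product in which a fold repeats. Therefore

$$U=\mathbb E_\omega\big[p(\Sigma_\omega)\,\Sigma^{1/2}(\zeta-(\mathrm{Id}+\Delta)z)\big].$$

Put

$$B=\Sigma(\Sigma+\lambda)^{-1},\qquad G=B^{-1}\Sigma^{1/2}p(\Sigma_\omega)\Sigma^{1/2},\qquad F=G(\mathrm{Id}+\Delta)-\mathrm{Id}.$$

The formula for $U$ becomes

$$\Sigma^{1/2}U=-B(z+\nu),\qquad\nu=\mathbb E_\omega[Fz-G\zeta].\tag{8}$$

**Step 2: bounds on $F$ and $G$.** First suppose $\|\Delta\|\le\rho$, and let $Z=(\Sigma_\omega+\lambda)/8$. For a complex unit vector $x$ we have $x^*\Sigma_\omega x=(x^*\Sigma x)(1+y)$ with $|y|\le\rho$. The numerical range of $Z$ thus lies in $\Omega$.

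The theorem of Crouzeix and Palencia [2017] states that $\|q(Z)\|\le(1+\sqrt2)\sup|q|$ for every polynomial $q$, where the supremum is over the numerical range of $Z$. So $\|Q(Z)^r\|\le3(3/4)^r$.

Since $\Sigma_\omega+\lambda=\Sigma^{1/2}(B^{-1}+\Delta)\Sigma^{1/2}$,

$$G=(\mathrm{Id}+\Delta B)^{-1}\big(\mathrm{Id}-\Sigma^{-1/2}Q(Z)^r\Sigma^{1/2}\big).$$

It follows that $\|G-\mathrm{Id}\|\le2\rho+6\sqrt\kappa\,(3/4)^r\le2\delta$, and hence $\|F\|\le3\delta$.

Now let $\Delta$ be arbitrary. By Lemma 2 and Cauchy's estimate, the coefficients of $Q^r$ have modulus at most $e^{2m}$. Also $\|Z\|\le1+\|\Delta\|$ and $\|B^{-1}\|\le3\kappa\le3e^m$. Both $\|F\|$ and $\|G\|$ are therefore at most $(C(1+\|\Delta\|))^{2m}$.

Write $\Delta=(\bar\omega-1)\mathrm{Id}+\frac1b\sum_j\omega_j(\xi_j\xi_j^\top-\mathrm{Id})$, where $\bar\omega$ is the mean of the $K$ fold weights. Apply Hoeffding's inequality to the first term and (4) to the second, treating real and imaginary parts separately. For $t\ge\rho$ and large $C_1$,

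$$\Pr(\|\Delta\|>t)\le4e^{-cKt^2}+4\cdot9^de^{-cb\min(t^2,t)}\le8e^{-c'C_1mt/\rho},$$

with an absolute $c'>0$. The event $\|\Delta\|>\rho$ thus contributes at most

$$\sum_{i\ge1}(C(i+2))^{4m}\cdot8e^{-c'C_1mi}\le\delta^2$$

to each of $\mathbb E\|F\|^2$ and $\mathbb E\|G\|^2$, provided $C_1$ is large. Altogether,

$$\mathbb E\|F\|^2\le10\delta^2,\qquad\mathbb E\|G\|^2\le2 .$$

Given the features and the weights, $\mathbb E\|\zeta\|^2\le4d/b\le4\delta^2$. By (8) and Jensen's inequality,

$$\mathbb E\|\nu\|^2\le20\delta^2(\|z\|^2+1).$$

**Step 3: centering.** Every term of $U$ involves distinct, independent folds. Hence $\mathbb E[\Sigma^{1/2}U]=-\bar Bz$, where $\bar B$ is a real polynomial in $\Sigma$. By (8), $\bar B=B(\mathrm{Id}+\mathbb EF)$, and $\|\mathbb EF\|\le1/2$.

The matrices $B$ and $\bar B$ share an orthonormal eigenbasis. So $\Lambda=\bar B/2$ is symmetric, with eigenvalues in $[\mu,3/4]$. Put $\nu'=(\mathrm{Id}+\mathbb EF)^{-1}(\nu-\mathbb E\nu)$. Then

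$$\tfrac12\Sigma^{1/2}U=-\Lambda(z+\nu'),\qquad\mathbb E\nu'=0,\qquad\mathbb E\|\nu'\|^2\le10^{-4}(\|z\|^2+1).\tag{9}$$

**Step 4: the outer loop.** Let $y_t=\Sigma^{1/2}(\theta_t-\beta)$ and $z_t=y_t+\gamma(y_t-y_{t-1})$. By (9),

$$y_{t+1}=(\mathrm{Id}-\Lambda)z_t-\Lambda\nu'_t .$$

The $\nu'_t$ are martingale differences, $y_{-1}=y_0$, and $\|y_0\|\le1$.

Fix an eigenvalue $\eta$ of $\Lambda$, and put $a=(1-\eta)\gamma$. Then $\max(\eta,\sqrt\mu)\le1-a\le\eta+\sqrt\mu$. In this eigendirection, the impulse response satisfies the stable recursion

$$\psi_{t+1}=(1-\eta+a)\psi_t-a\psi_{t-1},\qquad\psi_{-1}=0,\quad\psi_0=1 .$$

The Yule–Walker equations for a second-order autoregression give

$$\sum_{t\ge0}\psi_t^2=\frac{1+a}{(1-a)\,\eta\,(2+2a-\eta)}\le\frac1{(1-a)\eta},$$

$$\sum_{t\ge0}(\psi_t-\psi_{t-1})^2=\frac{2\eta}{1+a}\sum_{t\ge0}\psi_t^2\le\frac2{1-a}.$$

The response to a unit of noise is $-\eta\psi_t$, whose squares sum to at most one. The response to the initial values $y_{-1}=y_0=1$ is $(\psi_t-\psi_{t-1})+(1-a)\psi_{t-1}$. Its squares sum to at most

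$$\frac4{1-a}+\frac{2(1-a)}\eta\le\frac8{\sqrt\mu}.$$

Let $V=\sum_{t=0}^{I-1}\mathbb E\|y_t\|^2$. Martingale differences are orthogonal, and $\|z_t\|^2\le6\|y_t\|^2+3\|y_{t-1}\|^2$. With (9), we obtain

$$V\le\frac8{\sqrt\mu}+\sum_{t=0}^{I-1}\mathbb E\|\nu'_t\|^2\le\frac8{\sqrt\mu}+10^{-4}(9V+3+I).$$

Thus $V\le9/\sqrt\mu+I/1000\le I/4$. By convexity, the averaged output has expected excess risk at most $V/I\le1/4$.

**Step 5: resources.** We have $J\le C\ln\kappa$ and $2^J\le2d$. Therefore

$$K\le C2^J\ln^4\kappa,\qquad b\le Cd\ln^4\kappa,\qquad I\le C(1+\sqrt\kappa/2^J).$$

The logarithm of the number of models is at most $C2^J\ln^4\kappa$. For $J=2$ it is at most $C\ln\kappa$, so this choice fits the budget $N\ge\kappa^C$.

Take the largest $J$ with $2^J\le4\sqrt\kappa$ that fits the budget. By maximality,

$$2^J\ge c\min\{\sqrt\kappa,\ \ln N/\ln^4\kappa\}.$$

The number of examples is then $n=Ib\le Cd\,(1+\sqrt\kappa/\ln N)\ln^8\kappa$. ∎
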